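\documentclass[preprint,1p,times]{elsarticle}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\eps}{\varepsilon}
\newcommand{\hi}{\Sigma_{hi}}
\newcommand{\step}[1]{\xrightarrow{#1}}
\newcommand{\run}[1]{\stackrel{#1}{\Longrightarrow}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{example}[theorem]{Example}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}

\title{Decidability of the Observer Property and of a Sufficient Condition for Observation Consistency for Deterministic Context-Free Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hierarchical control of discrete-event systems rests on conditions that relate a plant to its abstraction. One of them, observation consistency, is known to be undecidable for deterministic context-free plants. In this paper, we prove that the most basic one, the observer property, is decidable for all nonblocking deterministic pushdown plants. The problem is polynomial-time equivalent to the equivalence problem for deterministic pushdown automata. If the property holds, a deterministic pushdown model of the abstraction can be computed in polynomial time. We use this result to obtain a sufficient condition for observation consistency that is decidable for these plants and requires no inclusion between the observable and the high-level alphabets. Together with the observer property, a version of the condition that takes the controllable events into account preserves observability of every specification. Preservation itself is undecidable, even if both the abstraction and the observation are observers.
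\end{abstract}
\end{frontmatter}

\section{Introduction}
Hierarchical supervisory control replaces a plant by its projection to a high-level alphabet, and designs the supervisor for this abstraction. The method is sound only under suitable conditions. The central one is the \emph{observer property} of Wong and Wonham~\cite{WW96}, which holds exactly when no high-level specification is in conflict with the plant. For finite automata, it can be verified in polynomial time~\cite{FW10,Pena14}, and it guarantees that the abstraction has no more states than the plant~\cite{Wong98}. For partially observed plants, Boutin et al.~\cite{B11} added \emph{observation consistency} (OC), and Komenda and Masopust~\cite{KM23} its stronger variant, \emph{modified observation consistency} (MOC).

Supervisory control has also been studied for pushdown systems~\cite{Gri06,SSRN16}. Abstraction is particularly attractive there, since it may turn an infinite-state problem into a finite-state one. However, the results known so far are mostly negative. Masopust~\cite{M12} proved that OC is undecidable for linear, deterministic context-free languages. Anticipating that the regular case might be no better, he asked for a stronger, decidable condition that does not force all observable events to be high-level. Miao et al.~\cite{MKMJ26} have recently shown that OC and MOC are indeed undecidable for finite automata. They also showed that both are decidable for finite automata in which every cycle contains an observable high-level event. For pushdown plants, the only verifiable conditions we know of are the two inclusions between the observable and the high-level alphabets~\cite{KM23}. Nor do we know of any decision procedure for the observer property of such plants. It may seem unlikely that one exists. The property consists of infinitely many equalities between general context-free languages, and a single one of them is already undecidable. It is also a statement about weak bisimilarity, which is undecidable for pushdown systems~\cite{Srba02}.

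In this paper, we prove that the observer property is nevertheless decidable for nonblocking deterministic pushdown plants (Theorem~\ref{thm:main}). The problem is polynomial-time equivalent to the equivalence of deterministic pushdown automata, whose decidability is S\'enizergues' theorem~\cite{Sen01}. Moreover, observers preserve determinism at a polynomial cost, which extends Wong's result~\cite{Wong98} to pushdown plants. We then answer Masopust's question for deterministic pushdown plants by a decidable sufficient condition for OC (Theorem~\ref{thm:partial}). In the presence of the observer property, it covers both alphabet inclusions as special cases. This yields an effectively recognizable class of partially observed pushdown plants for which the existence of a supervisor for a regular high-level specification is decidable (Corollary~\ref{cor:synthesis}). Finally, we show that no decidable condition can be both necessary and sufficient for the preservation of observability by observers (Theorem~\ref{thm:limits}).

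\section{Preliminaries and definitions}
We use the standard notions of supervisory control~\cite{CL08} and formal languages~\cite{HU79}. The empty string is $\eps$, the prefix closure of a language $L$ is $\overline L$, and $L/s=\{u\mid su\in L\}$. The \emph{projection} to $\Theta\subseteq\Sigma$ is the morphism on $\Sigma^*$ that erases the events outside $\Theta$ and keeps the others. We allow $\Theta=\emptyset$.

A \emph{pushdown system} $S$ over $\Sigma$ consists of a finite set $Q$ of states, an initial state $q_0$, a stack alphabet $Z$, and a finite set $\Delta$ of rules $pX\step{x}q\alpha$, where $p,q\in Q$, $X\in Z$, $\alpha\in Z^*$, and $x\in\Sigma\cup\{\eps\}$. The pair $pX$ is the \emph{head} of the rule. A \emph{configuration} is a string of $QZ^*$, and the rule induces the steps $pX\beta\step{x}q\alpha\beta$ for all $\beta\in Z^*$. The initial configuration is $c_0=q_0\bot$, where $\bot\in Z$ is a bottom symbol that no rule removes or puts elsewhere. We write $c\run{t}d$ if there is a run from $c$ to $d$ whose labels concatenate to $t$, and we put
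\[
  T_S(c)=\{t\mid c\run{t}d \text{ for some } d\}\,.
\]
A configuration is \emph{reachable} if some run leads to it from $c_0$. The system is \emph{$n$-turn} if, along every run from $c_0$, the stack height changes from increasing to decreasing at most $n$ times. It is \emph{one-counter} if $|Z|=2$.

A pushdown system is \emph{deterministic} if every head has either one $\eps$-rule and no other rule, or no $\eps$-rule and at most one rule for each event. A \emph{pushdown generator} $G$ is a deterministic pushdown system with a set of marked states, that is, a deterministic pushdown automaton. It generates the language $L(G)=T_G(c_0)$, and it marks the language $L_m(G)$ of the labels of runs from $c_0$ to a marked state. By determinism,
\begin{equation}\label{eq:det}
  c_0\run{s}c \quad\text{implies}\quad T_G(c)=L(G)/s\,.
\end{equation}
The generator is \emph{nonblocking} if $L(G)=\overline{L_m(G)}$. Every nonempty deterministic context-free language is marked by a nonblocking pushdown generator, which can be constructed effectively~\cite{HU79,SN14}. When $G$ is understood, we write $L$ and $L_m$ for its languages.

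We rely on the following results.
\begin{itemize}
\item[(F1)] Let a pushdown system be given, together with nondeterministic finite automata for a set $C$ of configurations and for a language $M$. The set of configurations reachable from $C$ by a run with label in $M$ is regular, and so is the set of configurations from which $C$ is reachable by such a run. Nondeterministic automata for both sets can be computed in polynomial time. (Apply~\cite{BEM97,EHRS00} to the product of the system with the automaton for $M$.)
\item[(F2)] It is decidable whether two pushdown generators mark the same language~\cite{Sen01}. For every fixed $n$, the problem is in coNP for $n$-turn generators~\cite{Sen03}. For one-counter generators, it is decidable in polynomial time~\cite{BGJ13}.
\item[(F3)] It is decidable whether a pushdown generator marks a regular language, and if so, a finite automaton for the language can be computed~\cite{Ste67}.
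\end{itemize}

Let $\Sigma_o$ and $\Sigma_c$ be the sets of observable and of controllable events, let $\Sigma_u=\Sigma\setminus\Sigma_c$, and let $P$ be the projection to $\Sigma_o$. A language $K\subseteq L_m$ is \emph{controllable} if $\overline K\Sigma_u\cap L\subseteq\overline K$, and \emph{$L_m$-closed} if $K=\overline K\cap L_m$. It is \emph{observable} if, for all $s,s'\in\overline K$ with $P(s)=P(s')$ and all $e\in\Sigma_c$, the conditions $se\in\overline K$ and $s'e\in L$ imply $s'e\in\overline K$. A nonempty $K$ is the marked language of the closed loop under some nonblocking supervisor if and only if it has these three properties~\cite{CL08}.

\section{Observers and observation consistency}
Let $\hi\subseteq\Sigma$ be the high-level alphabet, let $A$ be the projection to $\hi$, and let $P_{hi}$ be the restriction of $P$ to $\hi^*$. A string is \emph{low-level} if it contains no event of $\hi$. The abstraction of the plant has the languages $A(L)$ and $A(L_m)$. Properties of a high-level specification $K\subseteq A(L_m)$ refer to these languages and to the alphabets $\Sigma_o\cap\hi$ and $\Sigma_c\cap\hi$. The corresponding low-level specification is $K\parallel L_m=A^{-1}(K)\cap L_m$.

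\begin{definition}[Observer property \cite{WW96}]
A projection $A$ is an \emph{$M$-observer}, for a language $M$, if
\begin{equation}\label{eq:obs}
  A(M/s)=A(M)/A(s)\qquad\text{for all } s\in\overline M\,.
\end{equation}
\end{definition}

The inclusion from left to right always holds. The other one says that every continuation promised by the abstraction is available in the plant. For a nonblocking generator, taking prefix closures in~\eqref{eq:obs} shows that an $L_m$-observer is also an $L$-observer. If $A$ is an $L$-observer, $s\in L$, $e\in\hi$, and $A(s)e\in A(L)$, then $sue\in L$ for some low-level string $u$.

The following known fact explains the role of the property.

\begin{lemma}[\cite{WW96}]\label{lem:nonconflict}
Let $G$ be nonblocking. Then $A$ is an $L_m$-observer if and only if $\overline{K\parallel L_m}=A^{-1}(\overline K)\cap L$ for every $K\subseteq A(L_m)$.
\end{lemma}
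\begin{proof}
The inclusion $\subseteq$ is trivial. For $K=\{t\}$, the opposite inclusion says that every $s\in L$ for which $A(s)$ is a prefix of $t$ extends to a string of $L_m$ with the abstraction $t$. Requiring this for all $t\in A(L_m)$ is~\eqref{eq:obs}. The case of a general $K$ follows by taking unions.
\qed\end{proof}

\begin{definition}[Observation consistency \cite{B11,KM23}]
A prefix-closed language $L$ is \emph{OC} if any $t,t'\in A(L)$ with $P_{hi}(t)=P_{hi}(t')$ are abstractions of some $s,s'\in L$ with $P(s)=P(s')$. It is \emph{MOC} if, for all $s\in L$ and $t'\in A(L)$ with $P_{hi}(A(s))=P_{hi}(t')$, there is $s'\in L$ with $A(s')=t'$ and $P(s')=P(s)$.
\end{definition}

Even one instance of~\eqref{eq:obs} is undecidable for deterministic context-free languages. Indeed, take a pushdown automaton for a nonempty context-free language $C\subseteq\hi^*$, and precede each of its moves by a low-level event naming the rule used. This gives a deterministic context-free language $N$ with $A(N)=C$. For new low-level events $\ell_1,\ell_2$ and $M=\ell_1N\cup\ell_2\hi^*$, the equality at $s=\ell_1$ says that $C=\hi^*$.

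\section{Main Result}
In this section, we show that the conjunction of all instances of~\eqref{eq:obs} is decidable.

\begin{theorem}\label{thm:main}
Let the input consist of a nonblocking pushdown generator $G$ and a high-level alphabet.
\begin{enumerate}
\item It is decidable whether $A$ is an $L_m(G)$-observer. Under polynomial-time many-one reductions, this problem is equivalent to the equivalence problem for deterministic pushdown automata. It is in coNP for $n$-turn generators with $n$ fixed, and decidable in polynomial time for one-counter generators.
\item If $A$ is an $L_m(G)$-observer, then a pushdown generator that generates $A(L(G))$ and marks $A(L_m(G))$ can be computed in polynomial time. It has the stack alphabet of $G$. If all states of $G$ are marked, it also has the state set of $G$.
\end{enumerate}
\end{theorem}

Erasing the low-level labels of $G$ produces a nondeterministic system with unrestricted $\eps$-rules, and we work with an arbitrary system of this kind. Following Milner~\cite{Mil89}, we call a pushdown system $S$ \emph{determinate} if $c_0\run{t}c$ implies $T_S(c)=T_S(c_0)/t$. In a determinate system,
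\begin{equation}\label{eq:determinate}
  T_S(d)=T_S(c)/t\qquad\text{whenever $c$ is reachable and } c\run{t}d\,.
\end{equation}
Thus, no choice affects the future, and all choices can be resolved arbitrarily. For finite automata, this is the idea behind~\cite{Wong98}. The additional observation needed here is that a determinate system loses nothing by discarding a stack symbol whenever it can do so silently. We build a deterministic system on this principle, without knowing whether $S$ is determinate, and then use it to test determinacy.

Define a pushdown system $D$ with the states and the stack alphabet of $S$ as follows. For every head $pX$, consider the runs of $S$ that start in the configuration $pX$, with no symbol below $X$.
\begin{itemize}
\item[(D1)] If $pX\run{\eps}q$ for some state $q$, that is, if the stack can be emptied silently, choose one such $q$. The only rule of $D$ with this head is $pX\step{\eps}q$.
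\item[(D2)] Otherwise, for every event $a$ such that $pX\run{a}q\alpha$ for some $q\alpha$, choose a shortest such $q\alpha$ and give $D$ the rule $pX\step{a}q\alpha$.
\end{itemize}
The system $D$ is deterministic. By (F1), the configurations to choose from are accepted by automata of polynomial size. Hence the chosen strings have polynomial length, and $D$ is computable in polynomial time. Every step of $D$ can be replaced by a run of $S$ with the same label, so that
\begin{equation}\label{eq:sub}
  T_D(c)\subseteq T_S(c)\qquad\text{for every configuration } c\,.
\end{equation}
Below, ``reachable'' means reachable in $S$.

\begin{lemma}\label{lem:criterion}
The system $S$ is determinate if and only if
\begin{equation}\label{eq:local}
  T_D(d)=T_D(c)/x\qquad\text{for every step $c\step{x}d$ of $S$ with $c$ reachable.}
\end{equation}
In this case, $T_D(c)=T_S(c)$ for every reachable $c$.
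\end{lemma}
\begin{proof}
Assume that $S$ is determinate. We show by induction on $|t|$ that $t\in T_S(c)$ implies $t\in T_D(c)$, for all reachable $c$. This is clear for $t=\eps$, so let $t=at'$ with an event $a$. Each $\eps$-step of $D$ shortens the stack and none removes $\bot$. Therefore, $D$ moves silently from $c$ to a configuration $c'=pX\beta$ whose head falls under (D2). Since $c\run{\eps}c'$ in $S$, equation~\eqref{eq:determinate} gives $at'\in T_S(c')$. Consider a run of $S$ from $c'$ consisting of $\eps$-steps followed by an $a$-step. Its $\eps$-steps cannot reduce the stack to $\beta$, because $pX$ does not fall under (D1). Consequently, the same rules form a run from $pX$ with label $a$, and $D$ has an $a$-rule with the head $pX$. Let $d$ be the result of applying this rule to $c'$. Then $c\run{a}d$ in both systems, and $t'\in T_S(d)$ by~\eqref{eq:determinate}. By induction, $t'\in T_D(d)$, and hence $t\in T_D(c)$. Together with~\eqref{eq:sub}, this shows that $T_D$ and $T_S$ agree on reachable configurations. Now~\eqref{eq:local} is a special case of~\eqref{eq:determinate}.

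Conversely, assume~\eqref{eq:local}. Let $c$ be reachable, and let $c\run{t}d$ in $S$. Applying~\eqref{eq:local} to each step of the run, we obtain
\begin{equation}\label{eq:along}
  T_D(d)=T_D(c)/t\,.
\end{equation}
The left-hand side contains $\eps$, and hence $t\in T_D(c)$. Thus $T_S(c)\subseteq T_D(c)$, and by~\eqref{eq:sub} the two languages are equal for every reachable $c$. Equation~\eqref{eq:along} with $c=c_0$ now says that $S$ is determinate.
\qed\end{proof}

Condition~\eqref{eq:local} still consists of infinitely many equalities, but they compare deterministic languages. They can be merged into one by the standard device of reading the names of rules.

\begin{lemma}\label{lem:tester}
From a pushdown system $S$, one can compute in polynomial time pushdown generators $D_1$ and $D_2$ such that $S$ is determinate if and only if $L_m(D_1)=L_m(D_2)$. If $S$ is $n$-turn or one-counter, then so are $D_1$ and $D_2$.
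\end{lemma}
\begin{proof}
The events of both generators are the events of $S$, the rules $r\in\Delta$, and their primed copies $r'$. Both have the stack alphabet $Z$, the initial state $q_0$, the unmarked states $q\in Q$, and marked copies $\hat q$ of these states. On the marked states, both have the rules of $D$. For each rule $r\colon pX\step{x}q\alpha$ of $S$, both have the rule $pX\step{r}q\alpha$, and in addition
\begin{itemize}
\item $D_1$ has the rule $pX\step{r'}\hat q\alpha$;
\item $D_2$ has the rule $pX\step{r'}\hat pX$ if $x=\eps$, and the rule $pX\step{r'}[p,x]X$ otherwise.
\end{itemize}
Here $[p,a]$, for a state $p$ and an event $a$ of $S$, is a new unmarked state, in which $D_2$ simulates $D$ on the input $a$ without reading it. Namely, $D_2$ has the rule $[p,a]X\step{\eps}[q,a]$ for each rule $pX\step{\eps}q$ of $D$, and the rule $[p,a]X\step{\eps}\hat q\alpha$ for each rule $pX\step{a}q\alpha$ of $D$. Both generators are deterministic.

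Every string marked by $D_1$ or $D_2$ has the form $\rho r't$, where $\rho\in\Delta^*$ is the sequence of rules of a run of $S$ from $c_0$ to a configuration $c$, the rule $r$ induces a step $c\step{x}d$, and $t$ consists of events of $S$. Such a string is marked by $D_1$ if and only if $t\in T_D(d)$, and by $D_2$ if and only if $xt\in T_D(c)$. Hence $L_m(D_1)=L_m(D_2)$ is equivalent to~\eqref{eq:local}, and Lemma~\ref{lem:criterion} applies.

Finally, the stack alphabet is unchanged. Up to repetitions, the stack heights along an initial run of $D_1$ or $D_2$ form a subsequence of the heights along an initial run of $S$. Therefore, the number of turns does not increase.
\qed\end{proof}

\noindent\textsc{Proof of Theorem~\ref{thm:main}.}
We first reduce the observer property to determinacy. Extend the states of $G$ by a bit that records whether a marked state, possibly the current one, has been visited since the last event was read, or since the beginning if none was. Then replace every label $x$ by $A(x)$. For every head whose bit is set, add a rule that is labeled by a new event $\dashv$, keeps the stack, and leads to a new state without rules. Call the resulting system $S$.

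Let $c$ be a configuration of $S$ reached by simulating a run of $G$ with label $s$. We claim that
\begin{equation}\label{eq:future}
  T_S(c)=A(L/s)\ \cup\ A(L_m/s){\dashv}\,.
\end{equation}
Indeed, since $G$ is deterministic, its initial runs with label $s$ are ordered by extension, and every initial run with a label $su$, $u\ne\eps$, extends all of them. This settles all nonempty continuations $u$. Moreover, $s\in L_m$ if and only if the bit is set in $c$ or becomes set during the subsequent $\eps$-steps of $G$. This proves~\eqref{eq:future}.

In particular, $T_S(c_0)=A(L)\cup A(L_m){\dashv}$. The configurations entered by $\dashv$ satisfy the determinacy condition trivially. By~\eqref{eq:future}, the remaining ones satisfy it if and only if $A$ is both an $L$-observer and an $L_m$-observer. As $G$ is nonblocking, the second property implies the first. Thus, $S$ is determinate if and only if $A$ is an $L_m$-observer. The passage from $G$ to $S$ changes neither the stack alphabet nor the number of turns. Decidability and all the upper bounds now follow from Lemma~\ref{lem:tester} and (F2).

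For the converse reduction, let $M_1$ and $M_2$ be pushdown generators over $\Theta$. We may assume that, in both, every reachable configuration leads by $\eps$-steps to a head that has a rule for every event. This is the usual normal form~\cite[Chapter~10]{HU79}. It is computable in polynomial time, since (F1) detects the heads that start an infinite $\eps$-run and tells whether that run meets a marked state. From every head without an $\eps$-rule, add a $\dashv$-rule to a new marked state without rules. Add a new initial state from which a new event $\ell_i$ starts $M_i$, for $i=1,2$. The resulting generator is nonblocking and marks $\ell_1N_1\cup\ell_2N_2$, where $N_i=L_m(M_i)\cup\Theta^*{\dashv}$. Let $\hi=\Theta\cup\{\dashv\}$. For $s=\ell_i$, equation~\eqref{eq:obs} reads $N_i=N_1\cup N_2$. If $N_1=N_2$, it clearly holds for every $s$. Hence $A$ is an observer if and only if $L_m(M_1)=L_m(M_2)$.

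It remains to prove the second item. If $A$ is an $L_m$-observer, then $T_D(c_0)=A(L)\cup A(L_m){\dashv}$ by Lemma~\ref{lem:criterion}. For every head $pX$ of $D$ that has a $\dashv$-rule, delete that rule, move the other rules to the head $\tilde pX$, where $\tilde p$ is a new state, and add the rule $pX\step{\eps}\tilde pX$. Mark exactly the new states. The result generates $A(L)$ and marks $A(L_m)$. If all states of $G$ are marked, we instead obtain $S$ from $G$ by merely replacing each label $x$ by $A(x)$. This system is determinate by~\eqref{eq:det}, and $D$ with all states marked is the required generator.
\qed

\section{A decidable condition for observation consistency}
We now turn to partial observation. The idea is to describe the low-level observations by a second observer, and to require that the two descriptions do not delay each other unnecessarily.

We call $\Gamma\subseteq\Sigma$ a \emph{sensor alphabet} if $\Sigma_o\setminus\hi\subseteq\Gamma$ and $\Gamma\cap\hi\subseteq\Sigma_o$. The simplest choice is $\Gamma=\Sigma_o$. Given $\Gamma$, let $B$ be the projection to $\Gamma$, and let $\Sigma_\Gamma=\hi\cup\Gamma$. Note that $\Sigma_o\subseteq\Sigma_\Gamma$.

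\begin{definition}[Prompt consistency]\label{def:prompt}
Let $L$ be prefix-closed. An event $e\in\Sigma_\Gamma$ is \emph{prompt} if, for every $s\in L$ with $A(se)\in A(L)$ and $B(se)\in B(L)$, there is $u\in(\Sigma\setminus\Sigma_\Gamma)^*$ with $sue\in L$. The language $L$ is \emph{promptly consistent} for a set $E\subseteq\hi$ if $A$ is an $L$-observer and there is a sensor alphabet $\Gamma$ such that $B$ is an $L$-observer and all events of $\Sigma_o\cup\Gamma\cup E$ are prompt.
\end{definition}

Suppose that $A$ is an $L$-observer. If $\Sigma_o\subseteq\hi$, then $L$ is promptly consistent for $\hi$, with $\Gamma=\emptyset$. If $\hi\subseteq\Sigma_o$, the same is true with $\Gamma=\Sigma$. Neither inclusion is necessary.

\begin{example}
Parts arrive ($a$) in an unbounded buffer. A machine collects a part ($c$), measures it ($m$), possibly suffers a fault ($f$), and delivers the part ($d$). Thus, $L$ is the parallel composition of $\overline{(cm\{d,fd\})^*}$ with the set of strings over $\{a,c\}$ in which no prefix has more occurrences of $c$ than of $a$. Let $\hi=\{c,f,d\}$ and $\Gamma=\Sigma_o=\{a,c,m,d\}$. The language $L$ is not regular, whereas $A(L)=\overline{(c\{d,fd\})^*}$ is. The projection $A$ is an observer, because $a$ and $m$ can be inserted when needed. The projection $P$ is an observer and all observable events are prompt, because $f$ neither enables nor disables an observable event. Hence $L$ is promptly consistent for $\{c,d\}$. It is not MOC, as witnessed by $s=ac$ and $t'=cf$.
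\end{example}

\begin{theorem}\label{thm:partial}
Let $G$ be a pushdown generator with the languages $L$ and $L_m$.
\begin{enumerate}
\item Given $G$, $\hi$, $\Sigma_o$, and $E\subseteq\hi$, it is decidable whether $L$ is promptly consistent for $E$.
\item If $L$ is promptly consistent for $\emptyset$, then it is OC. If it is promptly consistent for $\hi$, then it is MOC.
\item Assume that $G$ is nonblocking, $A$ is an $L_m$-observer, and $L$ is promptly consistent for $\Sigma_c\cap\hi$. Then every $K\subseteq A(L_m)$ is observable if and only if $K\parallel L_m$ is observable.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Item 1.} We try all sensor alphabets. For each of them, Theorem~\ref{thm:main}, applied to $G$ with all states marked, decides whether $A$ and $B$ are $L$-observers. Assume that they are. For $\Theta\subseteq\Sigma$ and $e\in\Theta$, let $W(\Theta,e)$ be the set of configurations from which there is a run with label in $(\Sigma\setminus\Theta)^*e$. For $e\notin\Theta$, let $W(\Theta,e)$ contain all configurations.

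Let $c_0\run{s}c$. By~\eqref{eq:det} and~\eqref{eq:obs}, we have $A(se)\in A(L)$ if and only if $c\in W(\hi,e)$, and $B(se)\in B(L)$ if and only if $c\in W(\Gamma,e)$. Therefore, $e$ is prompt if and only if every reachable configuration in $W(\hi,e)\cap W(\Gamma,e)$ belongs to $W(\Sigma_\Gamma,e)$. By (F1), this is an inclusion between effectively regular sets.

\emph{Item 2.} Fix a sensor alphabet $\Gamma$ witnessing prompt consistency. Write $s\equiv s'$ if $s$ and $s'$ have the same projection to $\Sigma_o\cup\Gamma$. This implies $P(s)=P(s')$ and $B(s)=B(s')$. The high-level events of $\Sigma_o\cup\Gamma$ are exactly those of $\Sigma_o\cap\hi$. A string over $\Sigma\setminus\Sigma_\Gamma$ is low-level and has no effect on $\equiv$. We prove three claims.

(a) \emph{If $s,s'\in L$, $s\equiv s'$, and $su\in L$ with $u$ low-level, then there is a low-level $u'$ with $s'u'\in L$ and $su\equiv s'u'$.}
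By induction on $|u|$, it suffices to consider a single event $u=b$. If $b\notin\Sigma_o\cup\Gamma$, take $u'=\eps$. Otherwise, $b$ is prompt, $A(s'b)=A(s')\in A(L)$, and $B(s'b)=B(sb)\in B(L)$. Hence $s'vb\in L$ for some $v\in(\Sigma\setminus\Sigma_\Gamma)^*$, and we take $u'=vb$.

(b) \emph{If $s,s'\in L$, $s\equiv s'$, the event $e\in\hi$ is prompt, and $A(s)e,A(s')e\in A(L)$, then there are low-level $u,u'$ with $su\equiv s'u'$ and $sue,s'u'e\in L$.}
Since $A$ is an observer, $sue\in L$ for a low-level $u$. By (a), there is a low-level $w$ with $s'w\in L$ and $su\equiv s'w$. Then $A(s'we)=A(s')e\in A(L)$ and $B(s'we)=B(sue)\in B(L)$. Promptness gives $v\in(\Sigma\setminus\Sigma_\Gamma)^*$ with $s'wve\in L$, and we take $u'=wv$.

(c) \emph{If $t,t'\in A(L)$ and $P_{hi}(t)=P_{hi}(t')$, then there are $s,s'\in L$ with $A(s)=t$, $A(s')=t'$, and $s\equiv s'$.}
We use induction on $|t|+|t'|$. If both strings are empty, take $s=s'=\eps$. Suppose that one of them ends with an unobservable event, say $t=t_1h$, and let $s_1\equiv s_1'$ be the strings obtained for $t_1$ and $t'$. Since $A$ is an observer, $s_1uh\in L$ for a low-level $u$. Claim (a) gives a low-level $u'$ with $s_1'u'\in L$ and $s_1u\equiv s_1'u'$. As $h\notin\Sigma_o\cup\Gamma$, the strings $s_1uh$ and $s_1'u'$ are as required. In the remaining case, $t=t_1e$ and $t'=t_1'e$ for the same observable event $e$. This event is prompt, so we apply (b) to the strings obtained for $t_1$ and $t_1'$ and append $e$ to both results.

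Claim (c) shows that $L$ is OC. Now assume that all events of $\Sigma_\Gamma$ are prompt, and let $s\in L$ and $t'\in A(L)$ satisfy $P_{hi}(A(s))=P_{hi}(t')$. The projection of $s$ to $\Sigma_o\cup\Gamma$ and the string $t'$ agree on their common alphabet $\Sigma_o\cap\hi$. They can therefore be interleaved to a string $w\in\Sigma_\Gamma^*$ with $w\equiv s$ and $A(w)=t'$. Every prefix $v$ of $w$ satisfies $A(v)\in A(L)$ and $B(v)\in B(L)$. Applying promptness to the events of $w$ one by one, we obtain $s'\in L$ whose projection to $\Sigma_\Gamma$ is $w$. Then $A(s')=t'$ and $P(s')=P(s)$, so $L$ is MOC.

\emph{Item 3.} We argue as in~\cite{B11}, with (b) in place of their local observation consistency. Put $J=\overline{K\parallel L_m}$. By Lemma~\ref{lem:nonconflict}, $J=A^{-1}(\overline K)\cap L$.

Let $K$ be observable, and let $s,s'\in J$ and $e\in\Sigma_c$ satisfy $P(s)=P(s')$, $se\in J$, and $s'e\in L$. If $e\notin\hi$, then $A(s'e)=A(s')\in\overline K$. If $e\in\hi$, then $A(s'e)\in\overline K$ by observability of $K$ applied to $A(s)$ and $A(s')$. In both cases, $s'e\in J$.

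Conversely, let $K\parallel L_m$ be observable, and let $t,t'\in\overline K$ and $e\in\Sigma_c\cap\hi$ satisfy $P_{hi}(t)=P_{hi}(t')$, $te\in\overline K$, and $t'e\in A(L)$. By (c) and (b), there are strings $s,s'$ with
\begin{equation}\label{eq:witness}
  A(s)=t,\qquad A(s')=t',\qquad P(s)=P(s'),\qquad se,s'e\in L\,.
\end{equation}
Then $s$, $s'$, and $se$ belong to $J$. Hence $s'e\in J$, that is, $t'e\in\overline K$.
\qed\end{proof}

\begin{corollary}\label{cor:synthesis}
It is decidable whether a nonblocking pushdown generator satisfies the assumptions of item~3 of Theorem~\ref{thm:partial} and has a regular abstraction $A(L_m)$. For such a plant and a nonempty regular $K\subseteq A(L_m)$, it is decidable whether there is a nonblocking supervisor under which the closed loop marks $K\parallel L_m$. If there is one, a finite-state one can be computed.
\end{corollary}
\begin{proof}
The assumptions are decidable by Theorems~\ref{thm:main} and~\ref{thm:partial}. Item~2 of Theorem~\ref{thm:main} and (F3) then decide whether $A(L_m)$ is regular, and if so, they provide a finite automaton for the abstraction.

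Let again $J=\overline{K\parallel L_m}=A^{-1}(\overline K)\cap L$. Low-level events of the plant never lead out of $J$, and every string $te\in A(L)$ is the abstraction of some $se\in L$. Hence $K\parallel L_m$ is controllable if and only if $K$ is. Since $J\cap L_m=A^{-1}(\overline K)\cap L_m$, the language $K\parallel L_m$ is $L_m$-closed if and only if $K$ is $A(L_m)$-closed. Observability is covered by Theorem~\ref{thm:partial}. Thus, a supervisor exists for the plant if and only if one exists for the finite abstraction. The latter is decidable, and a finite-state supervisor can then be computed~\cite{CL08}. If this supervisor ignores and always enables the low-level events, the closed loop with the plant generates $J$ and marks $J\cap L_m=K\parallel L_m$.
\qed\end{proof}

The last result shows that we had to settle for a sufficient condition, and that both promptness and the second observer are there for a reason. It adapts the reduction of~\cite{M12}.

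\begin{theorem}\label{thm:limits}
Consider one-turn pushdown generators with all states marked.
\begin{enumerate}
\item Even if both $A$ and $P$ are $L$-observers and $A(L)$ is a fixed finite language, the following are undecidable: whether $L$ is OC; whether $K_0\parallel L$ is observable, for a fixed $K_0$; and whether, for all $K\subseteq A(L)$, observability of $K$ is equivalent to that of $K\parallel L$.
\item If the requirement that $B$ be an $L$-observer is removed from Definition~\ref{def:prompt}, prompt consistency for $\emptyset$ becomes undecidable.
\end{enumerate}
\end{theorem}
\begin{proof}
Take an instance $(x_i,y_i)_{i\in I}$ of Post's Correspondence Problem~\cite{Post46} with nonempty strings. Let $\Omega$ be the disjoint union of its alphabet, the set $I$, and $\{\$,\#\}$. With $w^R$ denoting the reversal of $w$, put
\[
  U=\{i_1\cdots i_n\,\$\,(x_{i_1}\cdots x_{i_n})^R\,\#\mid n\ge1\}\,,
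\]
and define $V$ in the same way from the strings $y_i$. The instance has a solution if and only if $U\cap V\ne\emptyset$. The languages $\overline U$ and $\overline V$ are generated by one-turn generators without $\eps$-rules, which push the indices and pop them after reading $\$$. Hence the two plants below have one-turn generators as well.

\emph{Item 1.} With new events $g,h,k,e$, let $L$ be the prefix closure of
\[
  gUe\ \cup\ hVe\ \cup\ (g\overline U\cup h\overline V)\,k\,\Omega^*e\,,
\]
and let $\hi=\{g,h,k,e\}$, $\Sigma_o=\Omega\cup\{e\}$, and $\Sigma_c=\{k,e\}$. Then $A(L)=\overline{\{g,h\}\{e,ke\}}$ and $P(L)=\Omega^*\{\eps,e\}$. Every string of $g\overline U\cup h\overline V$ can be continued both to $e$ and by $ke$, and $e$ remains enabled after $k$ until it occurs. Hence $A$ is an observer. Every string of $L$ without $e$ can be extended by unobservable events to a string containing $k$, after which all of $\Omega^*\{\eps,e\}$ is possible. Hence $P$ is an observer.

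The strings of $A(L)$ without $e$ belong to $L$ and have the empty observation. The sets of observations of the strings with the abstractions $ge$, $he$, $gke$, and $hke$ are $Ue$, $Ve$, $\Omega^*e$, and $\Omega^*e$, respectively. Therefore, $L$ is OC if and only if $U\cap V\neq\emptyset$.

Let $K_0=\{\eps,g,h,ge\}$. The event $k$ does not occur in $K_0\parallel L$. A violation of observability of this language thus consists of the event $e$ and strings $gw$ and $hw$ with $w\in U\cap V$. So $K_0\parallel L$ is observable if and only if $U\cap V=\emptyset$.

The language $K_0$ itself is not observable, because of the strings $g,h$ and the event $e$. Hence the equivalence fails for $K_0$ if $U\cap V=\emptyset$. If there is $w\in U\cap V$, then strings satisfying~\eqref{eq:witness} always exist. For the event $k$, we have $t,t'\in\{g,h\}$ and take $t$ and $t'$ themselves. For the event $e$, we have $t,t'\in\{g,h,gk,hk\}$ and take $tw$ and $t'w$. The proof of item~3 of Theorem~\ref{thm:partial} then gives the equivalence for all $K$.

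\emph{Item 2.} With new events $g,h,b$, let $L=\overline{gUb\cup hV}$, $\hi=\Omega\cup\{g,h\}$, and $\Sigma_o=\Omega\cup\{b\}$. The only low-level event $b$ occurs after strings that have no continuation in $A(L)$. Hence $A$ is an observer, and all events of $\Omega$ are prompt for $\Gamma=\Sigma_o$. If $U\cap V=\emptyset$, then every $s\in L$ with $P(sb)\in P(L)$ belongs to $gU$, so $b$ is prompt too. If $w\in U\cap V$, then every sensor alphabet contains $b$ and satisfies $\Sigma_\Gamma=\Sigma$ and $B(hwb)=B(gwb)\in B(L)$, whereas $hwb\notin L$. Thus $b$ is not prompt for any of them.
\qed\end{proof}

\section{Conclusion}
We have shown that the observer property is decidable for nonblocking deterministic pushdown plants, and that its verification has the complexity of deterministic pushdown equivalence. Observers keep the abstraction deterministic and of polynomial size, so one can also decide whether such an abstraction is regular. On this basis, prompt consistency gives a decidable sufficient condition for observation consistency and, under the assumptions of Theorem~\ref{thm:partial}, for the preservation of observability. The condition is not necessary, and by Theorem~\ref{thm:limits} no decidable condition can be exact. It would be useful to find a decidable condition that lets unobservable high-level events influence the future low-level observations more freely. Another open question is how to choose a small high-level alphabet efficiently so that the projection is an observer.

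\end{document}
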